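# The Exact Privacy of Sample Mixing: Optimal Differential Privacy Bounds for Mixup with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao and Devadas analyzed a noisy gradient step on a random mixture of two samples, assuming scalar data, a linear gradient, a uniform weight and Laplace noise. We determine the optimal $(\epsilon,\delta)$ guarantee of this step, at every $\epsilon\ge0$, over all gradients with a given modulus of continuity. The result holds in any dimension, for any weight distribution, and for Laplace or Gaussian noise. In the original model it gives the exact small-$\delta$ privacy curve in closed form and corrects the Pure DP constant. We also determine the optimal guarantee when any number of samples are mixed with negatively dependent weights. When $k$ out of $n$ samples are drawn and then mixed, for example with Dirichlet weights, we obtain the exact Pure DP constant, and the optimal $\delta$ within a factor of two at every $\epsilon$.

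## 1 Introduction

Differential Privacy (DP) [DMNS06, DKM$^+$06] limits the effect of one record on the output distribution of an algorithm. We write $\mathcal D\sim\mathcal D'$ when two datasets of $n$ samples differ by the replacement of one sample. All the $(\epsilon,\delta)$ guarantees of an algorithm are recorded by one function.

**Definition 1 (Privacy profile [BBG18]).** *The privacy profile of a randomized algorithm $A$ is*
$$\delta(\epsilon)=\sup_{\mathcal D\sim\mathcal D'}\ \sup_E\ \big(\Pr[A(\mathcal D)\in E]-e^\epsilon\Pr[A(\mathcal D')\in E]\big),\qquad \epsilon\ge0. \tag{1}$$
*The algorithm is $(\epsilon,\delta)$-DP if and only if $\delta\ge\delta(\epsilon)$. It satisfies Pure $\epsilon$-DP if $\delta(\epsilon)=0$.*

We call the difference inside (1) the *gap* of the event $E$.

**Mixup with Noise:** *Mixup* [ZCDLP18] trains on random convex combinations $\lambda s_i+(1-\lambda)s_j$ of samples. Xiao and Devadas [XD21] asked how much privacy the hidden weight $\lambda$ adds to a noisy gradient step. Their Theorem 1 treats a scalar linear gradient with range $\mathcal B$, a uniform $\lambda$, and Laplace noise of rate $\beta$. With $\tau=\beta\mathcal B$, it states the Pure DP constant $\frac2n\log\frac{e^\tau-1}{\tau}$. It also gives an $(\epsilon,\delta)$ bound for $\delta>(1-e^{-\tau})/(2\tau)$, a threshold which does not decrease with $n$.

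**Existing Privacy Analysis of Mixup:** Equal weights are treated in [LKL$^+$19, LCY22] for Gaussian noise and in [BGC$^+$21] for Laplace noise. Koda et al. [KPB$^+$21] allow Dirichlet weights, but charge every sample the largest weight. The strongest general bounds we know of come from the analysis of mixture mechanisms [BBG18, WCA22, WSY$^+$23]. They hide whether the differing sample was drawn, but otherwise treat its weight as known to the adversary. In particular, they give no credit in Pure DP to a weight that can be arbitrarily close to 1.

### 1.1 A High-level Picture of the Method and Results

We absorb the noise scale into the gradient. The noise $\Delta\in\mathbb R^d$ has independent coordinates with density $f$ and distribution function $F$. Either $f(z)=\frac12e^{-|z|}$ and $\|\cdot\|$ is the $l_1$ norm, or $f$ is the standard Gaussian density and $\|\cdot\|$ is the $l_2$ norm. The following notion replaces linearity.

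**Definition 2 (Mixing sensitivity).** *Let $\sigma:[0,1]\to[0,\infty)$ be continuous, nondecreasing and subadditive, with $\sigma(0)=0$. Let $\mathcal X$ be a finite-dimensional convex set. A Borel map $g:\mathcal X\to\mathbb R^d$ has mixing sensitivity $\sigma$ if*
$$\|g(ws+(1-w)z)-g(ws'+(1-w)z)\|\le\sigma(w)\qquad\text{for all } s,s',z\in\mathcal X,\ w\in[0,1].$$

An $L$-Lipschitz gradient on a domain of diameter $B$ has $\sigma(w)=LBw$. If its norm is also at most $C$, one can take $\sigma(w)=\min\{LBw,2C\}$. The model of [XD21] has $\sigma(w)=\tau w$.

For each protocol below, $\delta_\sigma(\epsilon)$ is the supremum of (1) over all $\mathcal X$, $d$ and $g$ with mixing sensitivity $\sigma$. It is thus the best guarantee that can be stated in terms of $\sigma$.

Let $\lambda\in[0,1]$ be random, and let $K:[0,1]\to[1,\infty)$ be nonincreasing with finitely many values. Put
$$m_c(w)=f(c+\sigma(w))-K(w)f(c).$$
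An *initial interval* is a subset of $[0,1]$ of the form $[0,t)$ or $[0,t]$, possibly empty. Our results are expressed through
$$\Lambda(\lambda,K)=\int_{\mathbb R}\ \sup_{I\text{ initial}}\ \mathbb E\big[m_c(\lambda)\mathbf 1\{\lambda\in I\}\big]\,dc. \tag{2}$$
This quantity lies between
$$\Lambda_-(\lambda,K)=\int_{\mathbb R}\big(\mathbb E\,m_c(\lambda)\big)_+dc\qquad\text{and}\qquad \Lambda_+(\lambda,K)=\int_{\mathbb R}\mathbb E\big[m_c(\lambda)_+\big]dc .$$

The value $\Lambda_-$ describes an adversary who uses one test threshold for all weights. The value $\Lambda_+$ describes one who sees the weight, as in the existing bounds. The truth is in between, because a mixture with a small weight on $s'$ is also a mixture with a larger weight on some other point of $\mathcal X$. This forces the effective threshold to be monotone in the weight, and (2) is the optimum over monotone thresholds.

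**Contributions and Organization:** In Section 2 we determine $\delta_\sigma(\epsilon)$ for pairwise mixing at every $\epsilon$ (Theorem 1). We then evaluate it in the model of [XD21], where the linear gradient itself attains the bound for small $\delta$ (Theorem 2). In Section 3 we determine $\delta_\sigma(\epsilon)$ for negatively dependent weights (Theorem 3) and treat subsampled $k$-way mixing (Theorem 4). Section 4 discusses related techniques and what remains open.

## 2 Hybrid of Mixup and Noise: Pairwise Sample Mixing

Let $\mathcal D=(s_1,\dots,s_n)$ with $n\ge2$, and let $g$ be the gradient at the current parameter, viewed as a function of the sample. One step of SGD with *mixup* is a postprocessing of
$$A(\mathcal D)=g(\lambda s_i+(1-\lambda)s_j)+\Delta. \tag{3}$$
Here $(i,j)$ is a uniform ordered pair of distinct indexes. The pair, the weight and the noise are independent and are not released. Since the order of the pair is random, we may assume that $\lambda$ and $1-\lambda$ have the same law.

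**Example 1:** Take $\mathcal X=[0,1]$ and $g=\sigma$, which has mixing sensitivity $\sigma$ by subadditivity. Call $\mathcal D=(1,0,\dots,0)$, $\mathcal D'=(0,\dots,0)$ the *outlier pair*. With $q=2/n$, its output densities are $(1-q)f(y)+q\,\mathbb Ef(y-\sigma(\lambda))$ and $f(y)$. Its largest gap is therefore
$$q\,\Lambda_-(\lambda,\kappa),\qquad\text{where }\ \kappa=1+(e^\epsilon-1)/q. \tag{4}$$

Now let $\sigma(w)=\tau w$ and move the $n-1$ common samples to $1/2$. At $\epsilon=0$, the event $\{y>\tau/2\}$ has gap $q\,\mathbb E[2F(\tau\lambda/2)-1]=q\Lambda_+(\lambda,1)$. For uniform $\lambda$ this exceeds (4), so the outlier pair is not always the worst.

**Theorem 1** *Let $\chi(w)$ equal $1$, $\frac12$ or $0$ according as $w<\frac12$, $w=\frac12$ or $w>\frac12$. For protocol (3), any $\sigma$, any symmetric law of $\lambda$ and every $\epsilon\ge0$,*
$$\delta_\sigma(\epsilon)=\frac2n\,\Lambda(\lambda,K_\epsilon),\qquad K_\epsilon(w)=e^\epsilon+(n-2)(e^\epsilon-1)\chi(w). \tag{5}$$

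We need two lemmas. The density $f$ is symmetric and log-concave. Hence it is unimodal, and
$$c\mapsto f(c+a)/f(c)\ \text{ is nonincreasing for every }a\ge0. \tag{6}$$
Let $T_a(r)=F(F^{-1}(r)+a)$ for $r\in[0,1]$. This function is continuous and increasing, and it is concave by (6).

**Lemma 1.** *Fix an event $E$ and let $G(x)=\Pr[g(x)+\Delta\in E]$. For $s,s',z\in\mathcal X$ and $0\le w'\le w\le1$,*
$$G(ws+(1-w)z)\le T_{\sigma(w)}\big(G(w's'+(1-w')z)\big).$$

*Proof.* Shift the noise by $b$ along one axis. The likelihood ratio is monotone in that coordinate. By the Neyman–Pearson lemma, an event of probability $r$ before the shift has probability at most $T_{|b|}(r)$ after it. A shift by a vector of norm $a$ then gives at most $T_a(r)$. For Laplace noise this follows by moving one coordinate at a time and using $T_a\circ T_b=T_{a+b}$. For Gaussian noise it follows by rotation.

The case $w=0$ of the lemma is trivial. For $w>0$, write
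$$w's'+(1-w')z=w\tilde s+(1-w)z,\qquad \tilde s=\frac{w's'+(w-w')z}{w}\in\mathcal X,$$
and apply Definition 2 to $s,\tilde s,z$. ∎

**Lemma 2.** *(a) Let $\Pr[\lambda\in S]=1$. Suppose that measurable $p,r:S\to[0,1]$ satisfy $p(w)\le T_{\sigma(w)}(r(w'))$ for all $w'\le w$ in $S$. Then*
$$\mathbb E[p(\lambda)-K(\lambda)r(\lambda)]\le\Lambda(\lambda,K).$$

*(b) There are step functions $u,v:[0,1]\to\mathbb R$ satisfying*
$$u(w)-v(w')\le\sigma(\max\{w,w'\})\qquad\text{for all }w,w', \tag{7}$$
*for which $\mathbb E[F(u(\lambda))-K(\lambda)F(v(\lambda))]$ is arbitrarily close to $\Lambda(\lambda,K)$.*

*Proof.* For (a), let $v(w)=F^{-1}(\inf\{r(w'):w'\in S,\ w'\le w\})\in[-\infty,\infty]$, where an empty infimum is 1. Then $v$ is nonincreasing. On $S$ we have $r\ge F(v)$ and $p\le F(v+\sigma)$. By Fubini's theorem,
$$\mathbb E[p(\lambda)-K(\lambda)r(\lambda)]\le\mathbb E\int_{-\infty}^{v(\lambda)}m_c(\lambda)\,dc=\int_{\mathbb R}\mathbb E\big[m_c(\lambda)\mathbf 1\{v(\lambda)>c\}\big]dc .$$
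Each set $\{v>c\}$ is an initial interval, which proves (a). Part (b) is proved in Appendix A. ∎

*Proof of Theorem 1.* Let $\mathcal D=(s,s_2,\dots,s_n)$ and $\mathcal D'=(s',s_2,\dots,s_n)$, and fix an event $E$. With $i\ne j$ uniform in $\{2,\dots,n\}$, define
$$p(w)=\mathbb E_jG(ws+(1-w)s_j),\qquad r_1(w)=\mathbb E_jG(ws'+(1-w)s_j),$$
$$r_2(w)=\mathbb E_{i,j}G(ws_i+(1-w)s_j).$$
For $n=2$ put $r_2=r_1$.

The first sample is drawn with probability $2/n$, so the gap of $E$ is
$$\frac2n\,\mathbb E[p(\lambda)-e^\epsilon r_1(\lambda)]-\frac{n-2}{n}(e^\epsilon-1)\,\mathbb E\,r_2(\lambda).$$
For $n\ge3$ we have $r_2(w)=r_2(1-w)$. Since $\chi(w)+\chi(1-w)=1$, it follows that $\mathbb E\,r_2(\lambda)=2\,\mathbb E[\chi(\lambda)r_2(\lambda)]$. The gap thus equals
$$\frac2n\,\mathbb E\big[p(\lambda)-e^\epsilon r_1(\lambda)-(n-2)(e^\epsilon-1)\chi(\lambda)r_2(\lambda)\big]. \tag{8}$$

We first prove the upper bound. Lemma 1 and Jensen's inequality give $p(w)\le T_{\sigma(w)}(r_l(w'))$ for $w'\le w$ and $l=1,2$. Lemma 2(a) with $r=\min\{r_1,r_2\}$ then bounds (8) by $\frac2n\Lambda(\lambda,K_\epsilon)$.

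For the lower bound, take $u,v$ from Lemma 2(b). Let $\mathcal X$ be the probability simplex with vertices $e_0,e_1,\dots,e_n$, and let $\operatorname{dist}$ be half the $l_1$ distance. Set $s=e_1$, $s'=e_0$ and $s_j=e_j$ for $j\ge2$. Call a pair $(y,w')$ *marked* in either of two cases:

- $y=w'e_0+(1-w')e_j$, where $j\ge2$ and $0\le w'\le1$;
- $y=w'e_i+(1-w')e_j$, where $i,j\ge2$ are distinct and $0\le w'\le\frac12$.

Define the scalar map
$$g(x)=\inf_{(y,w')\text{ marked}}\big\{v(w')+\sigma(\operatorname{dist}(x,y))\big\}. \tag{9}$$
Monotonicity and subadditivity give $|g(x)-g(x')|\le\sigma(\operatorname{dist}(x,x'))$. The two mixtures in Definition 2 are at distance at most $w$, so $g$ has mixing sensitivity $\sigma$. Clearly $g(y)\le v(w')$ for every marked pair.

Consider $x=we_1+(1-w)e_l$ with $l\ge2$, and any marked $(y,w')$. The point $y$ has no mass on $e_1$, and it has mass at least $w'$ on some vertex other than $e_1$ and $e_l$. Therefore $\operatorname{dist}(x,y)\ge\max\{w,w'\}$, and (7) gives $g(x)\ge u(w)$.

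Take $E=(0,\infty)$, so that $G=F\circ g$. Then $p\ge F(u)$ and $r_1\le F(v)$ on $[0,1]$, while $r_2\le F(v)$ on $[0,\frac12]$. Hence (8) is at least $\frac2n\mathbb E[F(u(\lambda))-K_\epsilon(\lambda)F(v(\lambda))]$, which is arbitrarily close to $\frac2n\Lambda(\lambda,K_\epsilon)$. ∎

Note that $\mathbb EK_\epsilon(\lambda)=\kappa$, and that $\Lambda_-$ depends on $K$ only through its mean. So the outlier pair attains (5) whenever $\Lambda=\Lambda_-$. The next lemma gives a criterion for this.

**Lemma 3.** *Suppose that, for some $c_0$, we have $\mathbb E\,m_{c_0}(\lambda)=0$ and $\mathbb E[m_{c_0}(\lambda)\mathbf 1\{\lambda\in I\}]\le0$ for every initial $I$. Then $\Lambda(\lambda,K)=\Lambda_-(\lambda,K)$.*

*Proof.* By (6), for $c\ge c_0$ every initial interval contributes at most zero, so the empty interval is optimal in (2). For $c\le c_0$ the complement of every initial interval contributes at least zero, so $[0,1]$ is optimal. ∎

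We now return to the model of [XD21].

**Theorem 2** *Let the noise be Laplace, $\lambda$ uniform, and $\sigma(w)=\tau w$ with $\tau>0$. Let $\delta_{\rm lin}$ be the privacy profile of (3) for $\mathcal X=[0,1]$ and $g(x)=\tau x$. Define*
$$\epsilon^*=\log\Big(1+\frac2n\Big(\frac{e^\tau-1}{\tau}-1\Big)\Big),\qquad \rho=\rho(\epsilon)=\sqrt{\frac{n\tau}{2e^{\tau}}\,\big(e^{\epsilon^*}-e^\epsilon\big)} .$$
*The equation $\rho(\epsilon)=1-e^{(\epsilon-\tau)/2}$ has a unique solution $\epsilon_0\in(0,\epsilon^*)$, and*
$$\delta_{\rm lin}(\epsilon)=\delta_\sigma(\epsilon)=\frac{2}{n\tau}\Big(\log\frac1{1-\rho}-\rho\Big)\qquad\text{for }\epsilon_0\le\epsilon\le\epsilon^*. \tag{10}$$
*In particular, $\epsilon^*$ is the exact Pure DP constant. Moreover,*
$$\delta_{\rm lin}(0)=\delta_\sigma(0)=\frac2n\Big(1-\frac2\tau\big(1-e^{-\tau/2}\big)\Big), \tag{11}$$
*and $\delta_\sigma(\epsilon_0)/\delta_\sigma(0)\to\frac12$ as $n\to\infty$ with $\tau$ fixed.*

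*Proof.* Theorem 1 gives $\delta_\sigma(0)\le\frac2n\Lambda_+(\lambda,1)=\frac2n\mathbb E[1-e^{-\tau\lambda/2}]$. The second pair in Example 1 attains this value, which proves (11).

In terms of $\rho$,
$$e^\epsilon=1+\frac{2}{n\tau}\big(e^\tau(1-\rho^2)-1-\tau\big). \tag{12}$$
Thus $e^\tau(1-\rho)^2-e^\epsilon$ is a convex quadratic in $\rho$, and it is positive at $\rho=0$. At $\rho_1=1-e^{-\tau/2}$ we have $e^\tau(1-\rho_1^2)=2e^{\tau/2}-1>1+\tau$, so $\epsilon>0$ there. The quadratic is therefore negative on $[\rho_1,\rho(0)]$, and it has exactly one root in $(0,\rho_1)$. This root defines $\epsilon_0$. For $\epsilon\in[\epsilon_0,\epsilon^*]$, the number $y=\tau+\log(1-\rho)$ satisfies
$$(\tau+\epsilon)/2\le y\le\tau. \tag{13}$$

The ratio $L(x)=\mathbb Ef(x-\tau\lambda)/f(x)$ is nondecreasing, and it is constant for $x\ge\tau$. Direct integration gives
$$L(x)=\big(2e^x-1-e^{2x-\tau}\big)/\tau\qquad\text{for }0\le x\le\tau.$$
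By (12), $L(y)=\kappa$. In other words, $\mathbb E\,m_{-y}(\lambda)=0$.

To apply Lemma 3 with $c_0=-y$, we must show that
$$M(t)=\int_0^t\big(e^{y-|y-\tau w|}-K_\epsilon(w)\big)dw\le0\qquad\text{for }t\in[0,1].$$
By (13), the integrand equals $e^{\tau w}-K_\epsilon(0)$ on $[0,\frac12)$. On $(\frac12,1]$ it is unimodal, and by (13) it is nonnegative at $w=1$. So for some $t_0\in[\frac12,1]$ it is negative on $(\frac12,t_0)$ and nonnegative on $(t_0,1]$. This gives $M\le M(1)=0$ on $[t_0,1]$.

If $t_0=\frac12$, then $M$ is convex on $[0,t_0]$ and nonpositive at both endpoints. If $t_0>\frac12$, then $e^{\tau/2}\le e^\epsilon\le K_\epsilon(0)$, so the integrand is also negative on $[0,\frac12)$. In both cases $M\le0$ on $[0,t_0]$.

Hence the outlier pair attains (5). Integration by parts gives
$$\Lambda_-(\lambda,\kappa)=\int_y^\infty(L(x)-L(y))f(x)\,dx=\int_y^\tau L'(x)\frac{e^{-x}}2\,dx=\frac{\tau-y-\rho}{\tau},$$
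which is (10).

Finally, as $n\to\infty$ we have $\epsilon_0\le\epsilon^*\to0$, so $\rho(\epsilon_0)\to\rho_1$. The right side of (10) at $\rho_1$ is exactly half of (11). ∎

**Comparison with [XD21]:** For large $n$, formula (10) gives the exact $\epsilon$ for every $\delta$ from zero up to about $\delta_\sigma(0)/2$. If $n\ge4\tau$, then
$$\delta_\sigma(0)\le\frac2n(1-e^{-\tau})\le\frac{1-e^{-\tau}}{2\tau},$$
so $\epsilon=0$ already holds on the whole range of $\delta$ covered by [XD21, Theorem 1].

The Pure DP constant stated there needs a correction. By strict concavity of the logarithm, $\frac2n\log\frac{e^\tau-1}\tau<\epsilon^*$ for $n>2$, so the outlier pair violates it. The cause is the subsampling step, which multiplies $e^\epsilon-1$ by $2/n$ rather than multiplying $\epsilon$. In the scalar linear model, $\epsilon^*$ also follows from their $n=2$ computation combined with [BBG18].

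**Comparison with No Mixing:** A Laplace step on one unmixed sample has Pure DP constant $\log(1+(e^\tau-1)/n)$, and it has $\delta(0)=(1-e^{-\tau/2})/n$. For $0<w<1$,
$$(e^{\tau w}-1)+(e^{\tau(1-w)}-1)<e^\tau-1,$$
$$(1-e^{-\tau w/2})+(1-e^{-\tau(1-w)/2})>1-e^{-\tau/2}.$$
Averaging over $w$ shows that the two privacy profiles cross. Mixing lowers the Pure DP constant and raises the total variation distance.

**Public Dataset:** Suppose that one uniformly chosen private sample receives weight $\lambda$, of any law, and the remaining weight goes to an independent public point $z$. The optimal guarantee over all public data is
$$\frac1n\,\Lambda\big(\lambda,\,1+n(e^\epsilon-1)\big).$$
Indeed, with $z$ in place of $s_j$, the gap is $\frac1n\mathbb E[p-e^\epsilon r_1-(n-1)(e^\epsilon-1)r_2]$, and Lemmas 1 and 2(a) apply as before. For the lower bound, use (9) on the triangle $e_0,e_1,e_2$, with $s=e_1$, $z=e_2$, and $s'$ and all other private samples equal to $e_0$.

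## 3 Hybrid of Mixup and Noise: Multi-way Sample Mixing

Let $W=(W_1,\dots,W_n)$ be a random probability vector, independent of the data and the noise. Consider
$$A(\mathcal D)=g\Big(\sum_{i=1}^nW_is_i\Big)+\Delta. \tag{14}$$
We use the coupling form of *negative dependence through stochastic ordering* (NDS), a notion due to Block, Savits and Shaked [BSS85].

**Definition 3.** *$W$ is NDS if for each $i$ there is a set $S$ with $\Pr[W_i\in S]=1$ and the following property. For all $w'\le w$ in $S$, the conditional laws of $W$ given $W_i=w$ and given $W_i=w'$ have a coupling $(V,V')$ in which $V'_j\ge V_j$ for all $j\ne i$.*

**Example 2:** Every law on two weights is NDS. So are the following.

- Dirichlet weights. Given $W_i=w$, the other weights are $1-w$ times a vector whose law does not depend on $w$.
- A uniformly random permutation of a fixed vector. Swap $w$ with a random entry equal to $w'$.
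- Normalized multinomial counts. Reassign the surplus draws of index $i$ to the other indexes.

**Theorem 3** *For protocol (14), any $W$ and every $\epsilon\ge0$,*
$$\delta_\sigma(\epsilon)\ge\max_i\Lambda(W_i,e^\epsilon).$$
*Equality holds if $W$ is NDS. In particular, NDS weights are optimal, simultaneously at every $\epsilon$, among all weights with the same marginals.*

*Proof.* For the lower bound, fix $i$ and take $u,v$ from Lemma 2(b) for $(W_i,e^\epsilon)$. Use the map (9) on the triangle $e_0,e_1,e_2$. Let sample $i$ be $e_1$ in $\mathcal D$ and $e_0$ in $\mathcal D'$, and let all other samples be $e_2$. The event $(0,\infty)$ has gap at least $\mathbb E[F(u(W_i))-e^\epsilon F(v(W_i))]$, as required.

Now let $W$ be NDS. Suppose sample $i$ is $s$ in $\mathcal D$ and $s'$ in $\mathcal D'$. Let $p(w)$ and $r(w)$ be the probabilities of an event $E$ under $\mathcal D$ and $\mathcal D'$, given $W_i=w$. For $w'\le w$ in $S$ with $w>0$, take the coupling $(V,V')$ and set
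$$z=\frac{\sum_{j\ne i}V_js_j}{1-w},\qquad \tilde s=\frac{w's'+\sum_{j\ne i}(V'_j-V_j)s_j}{w},$$
with $z\in\mathcal X$ arbitrary if $w=1$. The numbers $V'_j-V_j$ are nonnegative and sum to $w-w'$, so $\tilde s\in\mathcal X$.

The two mixtures are $ws+(1-w)z$ and $w\tilde s+(1-w)z$. Lemma 1 and Jensen's inequality give $p(w)\le T_{\sigma(w)}(r(w'))$. This also holds for $w=0$, since $p(0)=r(0)$. Lemma 2(a) completes the proof. ∎

Some assumption on the dependence is necessary. Let $n=3$. With probability $\frac12$ average a random pair, and otherwise average all three samples. Take Laplace noise, $g(x)=\tau x$, $\mathcal D=(1,1,0)$ and $\mathcal D'=(0,1,0)$. At outputs above $\tau$, the likelihood ratio is
$$\mathbb Ee^{\tau(W_1+W_2)}\big/\,\mathbb Ee^{\tau W_2}\sim e^{\tau/2}/2\qquad(\tau\to\infty).$$
However, $\Lambda(W_1,e^\epsilon)$ vanishes already at $e^\epsilon=\mathbb Ee^{\tau W_1}\sim e^{\tau/2}/3$, by the argument for Theorem 4(b) below.

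In $k$-way *mixup* one first draws $k$ distinct samples uniformly and then weights them. The resulting vector of $n$ weights need not be NDS, but Theorem 3 applies inside the batch.

**Theorem 4** *Draw $k$ of the $n$ samples, where $2\le k\le n$, and mix them with exchangeable NDS weights whose marginal is $\lambda$. Let $q=k/n$ and $\kappa=1+(e^\epsilon-1)/q$.*

*(a) For every $\epsilon\ge0$,*
$$q\Lambda_-(\lambda,\kappa)\le\delta_\sigma(\epsilon)\le q\Lambda(\lambda,\kappa)\le2q\Lambda_-(\lambda,\kappa). \tag{15}$$

*(b) With Laplace noise, $\delta_\sigma(\epsilon)=0$ if and only if*
$$\epsilon\ge\epsilon^*=\log\Big(1+\frac kn\big(\mathbb Ee^{\sigma(\lambda)}-1\big)\Big). \tag{16}$$

*(c) Let $\bar a=\operatorname{ess\,sup}\sigma(\lambda)$. The first two inequalities in (15) are equalities whenever some $c$ satisfies*
$$\kappa f(c)=\mathbb Ef(c+\sigma(\lambda))\le f(c+\bar a).$$

*Proof.* (a) The outlier pair gives the first inequality, exactly as in (4).

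For the second we use the subsampling coupling of [BBG18]. Fix an event and adjacent datasets with differing samples $s,s'$. Draw $k-1$ of the common samples. Let $P(x)$ be the probability of the event when the batch consists of these samples and $x$. If $k<n$, let $s''$ be one further common sample, drawn without replacement. The gap equals
$$q\,\mathbb E\big[P(s)-e^\epsilon P(s')-(\kappa-e^\epsilon)P(s'')\big],$$
where the last term is absent if $k=n$. The bracket is a convex combination of $P(s)-\kappa P(s')$ and $P(s)-\kappa P(s'')$. Theorem 3, applied to the batch, bounds both by $\Lambda(\lambda,\kappa)$.

The third inequality is proved in Appendix B.

(b) Suppose $\kappa\ge\mathbb Ee^{\sigma(\lambda)}$. We have $m_c(w)\le f(c)(e^{\sigma(w)}-\kappa)$. The function $e^{\sigma(w)}-\kappa$ is nondecreasing with nonpositive mean, so its integral over any initial interval is nonpositive. Hence $\Lambda(\lambda,\kappa)=0$.

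Suppose instead that $\kappa<\mathbb Ee^{\sigma(\lambda)}$. For $c\le-\sigma(1)$ we have $\mathbb E\,m_c(\lambda)=f(c)(\mathbb Ee^{\sigma(\lambda)}-\kappa)>0$. Hence $\Lambda_-(\lambda,\kappa)>0$.

(c) The set $\{a:f(c+a)\ge\kappa f(c)\}$ is an interval containing $\bar a$. Up to a null set, $m_c(\lambda)$ is therefore negative on an initial interval and nonnegative afterwards. Its mean is zero, so Lemma 3 applies. ∎

For Gaussian noise and $\bar a>0$, part (c) covers all sufficiently large $\epsilon$, since its inequality holds for every $c\le-\bar a$. With $k=2$, part (a) shows that $\delta_{\rm lin}\le\delta_\sigma\le2\delta_{\rm lin}$ at every $\epsilon$ in Theorem 2.

**Comparison with General Mixture Bounds:** Conditioning on the weight and then applying subsampling, as in [BBG18, WCA22, WSY$^+$23], gives the bound $q\Lambda_+(\lambda,\kappa)$. Suppose $\sigma(w)=\tau w$ and $\lambda$ has support $[0,1]$, as it does for Dirichlet weights. For $\epsilon>0$, the function $m_c$ is negative near $w=0$. Every initial interval that reaches a positive value of $m_c$ contains this negative part. Thus $\Lambda<\Lambda_+$ at every $\epsilon>0$ for which $\Lambda_+>0$.

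With Laplace noise, the earlier bound vanishes only when $e^\epsilon-1\ge q(e^\tau-1)$. Formula (16) lowers this threshold by the factor $(e^\tau-1)/(\mathbb Ee^{\tau\lambda}-1)$. The factor is at least $k$, by convexity and $\mathbb E\lambda=1/k$. For a uniformly weighted pair it also exceeds $\tau$, so it is unbounded.

**Choice of Weights:** For $\sigma(w)=\tau w$ and symmetric Dirichlet weights with parameter $\alpha$, the expectation in (16) is ${}_1F_1(\alpha;k\alpha;\tau)$. For equal weights it is $e^{\tau/k}$, which gives the expression obtained in [BGC$^+$21] for the removal of a sample. By Jensen's inequality, equal weights minimize (16) for this $\sigma$.

**Composition:** Our bounds hold at every parameter value for which the gradient has mixing sensitivity $\sigma$. Hence $N$ adaptive Laplace steps satisfy Pure $N\epsilon^*$-DP, and the outlier pair shows that this is exact. For $\delta>0$, the profiles above can be used in the $f$-DP composition theorem of [DRS19]. We do not claim that the composed bound is exact, because the extremal gradient depends on $\epsilon$.

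## 4 Other Related Works and Conclusion

Our proofs use several known tools. The first step of Lemma 1 is the hypothesis-testing description of the Laplace and Gaussian mechanisms [DRS19]. Optimizing over monotone functions one level set at a time is standard in isotonic regression [BBBB72] and in ironing [Mye81]. Formula (9) is McShane's extension [McS34].

Schuchardt et al. [SSKG24] reduce the analysis of subsampling to optimization under pairwise distance constraints. The lower bounds here solve a problem of this kind. Its constraint (7) involves the *maximum* of two weights, whereas the constraints in their group-privacy analysis are additive.

The outlier pair is the random-sensitivity pair of [CGST24], which dominates for Gaussian sums under addition or removal. Example 1 shows that it does not dominate under replacement. Wang, Cheng and Awan [WCA22] observed a similar movement of the worst datasets for the bootstrap. Sohn and Ročková [SR26] use the law of a Dirichlet weight in the accounting of a private bootstrap. Mixing of model updates is a different mechanism and is studied in [XD21, XWD22].

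We have determined the optimal guarantee, given the mixing sensitivity, for pairwise sample mixing and for negatively dependent weights. Two cases are settled here only within a factor of two. One is the particular linear gradient of Theorem 2 on $0<\epsilon<\epsilon_0$. The other is subsampled $k$-way mixing with $3\le k<n$ outside the ranges of Theorem 4(b) and (c).

## A Proof of Lemma 2(b)

*Proof.* Fix $\eta>0$ and round $\sigma$ down to a multiple of $\eta$. This only strengthens (7), and it changes $\Lambda$ by at most $\eta\int|f'|\le\eta$.

Split $[0,1]$ into consecutive intervals $J_1,\dots,J_N$, possibly single points, on which the rounded $\sigma$ equals $a_j$ and $K$ equals $K_j$. Then $0\le a_1\le\dots\le a_N$ and $K_1\ge\dots\ge K_N\ge1$. Put $\pi_j=\Pr[\lambda\in J_j]$ and
$$d_j(c)=\frac{f(c+a_j)}{f(c)}-K_j,\qquad S_t(c)=\sum_{j\le t}\pi_jd_j(c)\quad(0\le t\le N).$$
The rounded value of $\Lambda$ is $\int f(c)\max_tS_t(c)\,dc$.

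It suffices to approximate this integral by
$$\sum_j\pi_j\big(F(v_j+a_j)-K_jF(v_j)\big), \tag{17}$$
with real numbers $v_j$ such that $v_j$ is nonincreasing in $j$ and $u_j=v_j+a_j$ is nondecreasing. These two properties give $u_i-v_j\le a_{\max\{i,j\}}$, which implies (7) for the corresponding step functions.

Changing $\pi$ to $\pi'$ changes both the integral and (17) by at most $(1+K_1)\|\pi-\pi'\|_1$. We may therefore assume that every $\pi_j>0$.

Let $t(c)$ be the smallest maximizer of $S_t(c)$. If $c'<c$ and $t<t(c)$, then (6) gives
$$S_{t(c)}(c')-S_t(c')\ge S_{t(c)}(c)-S_t(c)>0.$$
So $t(c)$ is nonincreasing in $c$. Define $\bar v_j=\sup\{c:t(c)\ge j\}\in[-\infty,\infty]$, which is nonincreasing in $j$. Then
$$\int f(c)S_{t(c)}(c)\,dc=\sum_j\pi_j\int_{-\infty}^{\bar v_j}f(c)d_j(c)\,dc,$$
and the right side is (17) evaluated at $\bar v$. Let $v_j$ be $\bar v_j$ truncated to $[-R,R]$. As $R\to\infty$, (17) converges to the integral.

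It remains to show that $u_j\le u_{j+1}$. Suppose instead that $v_j-v_{j+1}>a_{j+1}-a_j$. Then there are $c'\le c$ in $(v_{j+1},v_j)$ such that $x:=c+a_j=c'+a_{j+1}$. We have $t(c)=t(c')=j$. Since $t$ is the smallest maximizer, $d_j(c)>0$ and $d_{j+1}(c')\le0$. That is,
$$K_jf(c)<f(x)\le K_{j+1}f(c').$$
As $K_j\ge K_{j+1}\ge1$, it follows that $f(c)<\min\{f(c'),f(x)\}$. But $c'\le c\le x$, so this contradicts the unimodality of $f$. ∎

## B Proof of the Last Inequality in Theorem 4(a)

*Proof.* Let $Z=\sigma(\lambda)$ and $\mu_c(a)=f(c+a)-\kappa f(c)$. Let $H(c)\ge0$ be the integrand of (2). By (6), $H(c)/f(c)$ is nonincreasing, so $\{H>0\}$ is empty or an interval unbounded below. It therefore suffices to prove
$$\int_{-\infty}^cH(c')\,dc'\le2\Lambda_-(\lambda,\kappa)$$
for each $c$ with $H(c)>0$. Fix such a $c$.

By unimodality, $\{a\ge0:\mu_c(a)>0\}$ is a nonempty bounded interval. Let $b$ be its right endpoint, so that $\mu_c(b)=0$. An initial interval with a positive contribution must reach this positive region. Extending or shortening it to $\{w:\sigma(w)\le b\}$ cannot decrease its contribution. Hence $\mathbb E[\mu_c(Z)\mathbf 1\{Z\le b\}]>0$.

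For $c'\le c$, (6) gives $\mathbb E[\mu_{c'}(Z)\mathbf 1\{Z\le b\}]>0$ and $\mu_{c'}(b)\ge0$. By unimodality, $\mu_{c'}$ is negative on an initial part of $[0,b]$ and nonnegative on the rest. Consequently,
$$H(c')\le\mathbb E[\mu_{c'}(Z)\mathbf 1\{Z\le b\}]+\mathbb E[\mu_{c'}(Z)_+\mathbf 1\{Z>b\}].$$

Define
$$R(a)=\int_{-\infty}^c\mu_{c'}(a)\,dc'=F(c+a)-\kappa F(c),\qquad h(a)=\int_{\mathbb R}\mu_{c'}(a)_+\,dc'.$$
Integrating the previous inequality gives
$$\int_{-\infty}^cH(c')\,dc'\le\mathbb E[R(Z)\mathbf 1\{Z\le b\}]+\mathbb E[h(Z)\mathbf 1\{Z>b\}], \tag{18}$$
and the first term on the right is nonnegative.

We claim that $h(a)\le2R(a)$ for $a\ge b$. For such $a$, the equation $f(x)=\kappa f(x-a)$ has the unique solution
$$x(a)=\frac{a-\log\kappa}{2}\quad\text{(Laplace)},\qquad x(a)=\frac a2-\frac{\log\kappa}{a}\quad\text{(Gaussian)}.$$
The Laplace case uses $b>\log\kappa$, which holds because $\mu_c$ is positive somewhere below $b$. In both cases $x'(a)\ge\frac12$.

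By (6), $h(a)=F(x(a))-\kappa F(x(a)-a)$. Differentiating,
$$h'(a)=f(x(a))\le2\,\frac{d}{da}F(x(a)).$$
Since $\mu_c(b)=0$, we have $x(b)=c+b$ and $R(b)=h(b)\ge0$. Since $\mu_c(a)\le0$ for $a\ge b$, we have $x(a)\le c+a$. Therefore
$$h(a)\le R(b)+2\big(F(c+a)-F(c+b)\big)=2R(a)-R(b)\le2R(a).$$

The right side of (18) is thus at most
$$2\,\mathbb ER(Z)=2\int_{-\infty}^c\mathbb E\,\mu_{c'}(Z)\,dc'\le2\Lambda_-(\lambda,\kappa).\qquad∎$$
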